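# PERMUTATION-BASED DIMENSION REDUCTION WITH LOGARITHMICALLY SPARSE PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gan, Do and Tran embedded $Q\ge N$ points of $\mathbb R^N$ into $M=\mathcal O(\epsilon^{-2}\log Q)$ dimensions with a random permutation, one fast transform and a projection having $\mathcal O(\log^2Q)$ nonzeros per row. We prove that $\mathcal O(\log M)=\mathcal O(\log\log Q+\log\frac1\epsilon)$ random signed entries per row suffice whenever $M\le N$. The transform can be any unitary matrix with a constant first row and entries of size $\mathcal O(N^{-1/2})$. The sparse matrix is drawn once and is good with probability at least $0.99$. A good matrix embeds any set of $Q$ points with probability at least $1-1/Q$ over the permutation alone. For the Walsh–Hadamard transform, $\epsilon=1/4$ and a wide range of $Q$, this sparsity is optimal for the construction, and random sign flipping needs a factor of order $\log N$ more.

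***Index Terms***— Random permutation, Johnson–Lindenstrauss lemma, sparse projection, restricted isometry, mirror descent

## 1. INTRODUCTION

A random projection replaces $x\in\mathbb R^N$ by $\Phi x$, where $\Phi$ is a random matrix with $M\le N$ rows. For a set $\Omega$ of $Q$ points, the aim is that

$$(1-\epsilon)\|u-v\|^2\le\|\Phi u-\Phi v\|^2\le(1+\epsilon)\|u-v\|^2\quad\text{for all }u,v\in\Omega. \tag{1}$$

The Johnson–Lindenstrauss (JL) lemma [2] achieves this with $M=\mathcal O(\epsilon^{-2}\log Q)$, which is optimal in almost the whole parameter range [3].

Ailon and Chazelle [4] reached this dimension with sign flipping, a fast transform and a matrix with $\mathcal O(\log^2Q)$ Gaussian entries per row. Matoušek [5] allowed signs in place of Gaussians. Gan, Do and Tran [1, Theorem 2] obtained the same parameters with a random permutation as the first stage. They also showed that plain sampling works with $M=\mathcal O(\epsilon^{-2}\log^3Q)$. Fandina, Høgsgaard and Larsen [6] lowered the sparsity of [4], but still need at least order $\log Q$ entries per row. The Kac walk construction [7] has optimal dimension and cost $\mathcal O(N\log N)$ for $\log Q$ up to about $\epsilon\sqrt N$. Chiclana [8] treats signed permutations between two transforms for $\log Q$ up to about $\epsilon^{2/3}N^{1/3}$.

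Other results cover larger $Q$ but lose logarithmic factors in $M$ [9–12]. The closest is by Nelson, Price and Wootters [13], who add up $s\ge\log^{6.5}N$ signed transform coefficients per measurement and obtain $M=\mathcal O(\epsilon^{-2}\log Q\log N\log^2(\log Q\log N))$.

We place the sparse matrix of [13] in the operator of [1]:

$$\Phi=\begin{bmatrix}1&\mathbf 0\\ \mathbf 0&\alpha\mathbf S\end{bmatrix}\mathbf F\mathbf P, \tag{2}$$

where

- $\mathbf P$ is a uniformly random $N\times N$ permutation matrix;
- $\mathbf F$ is unitary, with a constant first row and entries of size $\mathcal O(N^{-1/2})$;
- $\mathbf S$ is independent of $\mathbf P$ and has $M-1$ independent rows, each a sum of $s$ independent uniform draws from $\{\pm e_1,\dots,\pm e_{N-1}\}$;
- $\alpha=\sqrt{(N-1)/((M-1)s)}$.

For $Q\ge N$ and $s\le N$ a power of two, Theorem 3 shows that it suffices to take $M$ of order $\epsilon^{-2}\log Q\,(1+s^{-1}\log M)$. For fixed $\epsilon$, the optimal dimension therefore needs only $\mathcal O(\log\log Q)$ entries per row, exponentially fewer than in [1, 4, 6].

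The gain depends on separating the two sources of randomness. We keep the success probability $1-1/Q$ of [1] over $\mathbf P$, for all matrices $\mathbf S$ outside a small exceptional set that does not depend on the data. The lower bound in [6] concerns the failure probability for one vector over all the randomness, so it does not apply. Section 4 shows that an exceptional set is unavoidable.

Section 2 proves two concentration inequalities, of which the first is the main new tool. Section 3 derives the embedding theorem, Section 4 gives worst-case examples, and Section 5 concludes.

## 2. CONCENTRATION INEQUALITIES FOR RANDOM PERMUTATION

Fix $\kappa\ge1$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes constants depending only on $\kappa$. Let $\mathcal X$ be the set of unit vectors in $\mathbb R^N$ with zero sum, and write $w=\mathbf Px$ for $x\in\mathcal X$. The other sources of randomness are jointly independent of $\mathbf P$.

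We say that an inequality holds *with risk* $(\delta,\beta)$ if there is an event $\mathcal E$, determined by those other sources and common to all $x$, such that

$$\mathbb P(\mathcal E^c)\le\delta,\qquad \mathbb P(\mathcal E\text{ occurs and the inequality fails})\le\beta\quad\text{for every }x\in\mathcal X.$$

Risks add when inequalities are combined.

Both of our proofs predict linear measurements of $w$ and charge wrong predictions to a potential, as in online learning [15]. The following potential works for all $x$.

**Lemma 1.** *For every $p>0$ there are a symmetric compact convex subset $K$ of the unit ball and maps $\Psi:\mathbb R^N\to\mathbb R$, $g:\mathbb R^N\to K$, both vanishing at $0$, such that for all $v,h\in\mathbb R^N$ and $x\in\mathcal X$,*

$$\Psi(v+h)\le\Psi(v)+\langle g(v),h\rangle+4\|h\|_\infty^2, \tag{3}$$

$$\max_{y\in K}\langle v,y\rangle\le\Psi(v)+16p, \tag{4}$$

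$$\mathbb P\big(G(v)>16p\big)\le e^{-p},\quad\text{where } G(v)=\langle v,w\rangle-\Psi(v). \tag{5}$$

*Proof.* Let $\|v\|_\psi=\inf\{t>0:N^{-1}\sum_je^{v_j^2/t^2}\le2\}$. Suppose $\|v\|_\psi=1$, and let $V$ be a uniformly chosen entry of $v$. Then $\mathbb EV^{2k}\le k!$, so symmetrization gives $\mathbb Ee^{t(V-\mathbb EV)}\le\mathbb E\cosh(2tV)\le e^{2t^2}$.

The Carlen–Lieb–Loss inequality [17] states that a uniform permutation $\pi$ and real functions $\phi_j$ satisfy

$$\mathbb E\prod_j\phi_j(\pi(j))\le\prod_j\Big(N^{-1}\sum_l\phi_j(l)^2\Big)^{1/2}.$$

Take $\phi_j(l)=e^{tx_j(v_l-\mathbb EV)}$. As $x$ has zero sum, we get $\mathbb Ee^{t\langle v,w\rangle}\le e^{4t^2}$. With $r=4\sqrt p$, it follows that every $v$ satisfies

$$\mathbb P\big(\langle v,w\rangle>r\|v\|_\psi\big)\le e^{-p}. \tag{6}$$

Let $\vartheta$ be the convex conjugate of $e^{t^2}-1$. At $u=2te^{t^2}$,

$$\vartheta(u)=(2t^2-1)e^{t^2}+1,\qquad 1/\vartheta''(u)=(2+4t^2)e^{t^2}\le6\vartheta(u)+2,$$

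because $(1-t^2)e^{t^2}\le1$. Put $\Gamma(y)=N^{-1}\sum_j\vartheta(Ny_j)$ and $K_0=\{\Gamma\le1\}$. Cauchy–Schwarz gives

$$\nabla^2\Gamma(y)[h,h]\ge\frac{\|h\|_1^2}{6\Gamma(y)+2}\ge\frac{\|h\|_1^2}8\qquad(y\in K_0). \tag{7}$$

If $\|v\|_\psi=1$ and $y_j=2v_je^{v_j^2}/N$, then $\langle v,y\rangle=1+\Gamma(y)$, and $y/\max(1,\Gamma(y))\in K_0$ by convexity. Hence $\max_{y\in K_0}\langle v,y\rangle\ge\|v\|_\psi$ for all $v$.

Let $K$ be the intersection of $rK_0$ with the unit ball. Define

$$\Psi(v)=\max_{y\in K}\big\{\langle v,y\rangle-r^2\Gamma(y/r)\big\},$$

and let $g(v)$ be the maximizer. Both vanish at $0$, and (4) is immediate. By (7), the objective at $y\in K$ is at most $\Psi(v)-\|y-g(v)\|_1^2/16$. Adding $\langle h,y\rangle$ and maximizing proves (3).

The support function of $K$ is the infimal convolution of those of the two intersected bodies. So there is a deterministic splitting $v=v'+v''$ with $r\|v'\|_\psi+\|v''\|\le\max_{y\in K}\langle v,y\rangle$. Now (5) follows from (4), from (6) applied to $v'$, and from $\langle v'',w\rangle\le\|v''\|$. $\square$

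Call a random vector $f\in\mathbb R^N$ *admissible* if it takes finitely many values, $\|f\|_\infty\le\kappa$, and $\mathbb E\langle f,y\rangle^2\le\|y\|^2$ for all $y$. From independent copies $f_l$ and independent uniform signs $\xi_l$, form

$$a=s^{-1/2}\sum_{l=1}^s\xi_lf_l.$$

Products of two independent measurements of this kind concentrate with no logarithmic loss.

**Theorem 1.** *Let $f$ be admissible, and let $a_1,a_1',\dots,a_n,a_n'$ be independent copies of $a$. Put $Y_i=\langle a_i,w\rangle$ and $Y_i'=\langle a_i',w\rangle$. If $16\log(\kappa^2sN)\le p\le n$, then with risk $(Cp^{-1/5},3e^{-p/2})$,*

$$\Big|\sum_{i=1}^nY_iY_i'\Big|\le C\sqrt{\frac pn}\,\sum_{i=1}^n\big(1+Y_i^2+Y_i'^2\big).$$

*Proof.* Set $\eta=\sqrt{p/n}$ and $\omega(\lambda)=\lambda/\log\lambda$. Choose a constant $\lambda_0\ge200^4$ with $\omega(\lambda_0)\ge2^{13}\kappa^2$. The numbers $2^k\lambda_0$, $k\ge0$, are called *levels*.

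*Step 1: reduction.* We begin with the light–heavy splitting of Kahn and Szemerédi [14]. Call $i$ *light* if $\eta|Y_iY_i'|<\lambda_0$. Given $w$, the variables $Y_iY_i'\mathbf 1\{i\text{ light}\}$ are independent and symmetric, are bounded by $\lambda_0/\eta$, and have variance at most $1$. By Bernstein's inequality, their sum has modulus at most $C\eta n$ except with probability $2e^{-p}$.

If $\min(|Y_i|,|Y_i'|)<\eta\max(|Y_i|,|Y_i'|)$, then $|Y_iY_i'|\le\eta(Y_i^2+Y_i'^2)$. The non-light indices of this kind are therefore harmless.

Call the remaining indices *critical*. For such an index, let $\lambda_i$ be the largest level not exceeding $\eta|Y_iY_i'|$. Then

$$\lambda_i\le\eta|Y_iY_i'|<2\lambda_i,\qquad\min(Y_i^2,Y_i'^2)\ge\lambda_i. \tag{8}$$

Since $p/\eta=\eta n$, it suffices to prove $\sum_i\lambda_i\le Cp$.

*Step 2: predictions and plans.* For $v\in\mathbb R^N$ and $\gamma\in\mathbb R$, define the prediction for $a$ by

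$$\hat Y(v,\gamma)=s^{-1/2}\sum_{l=1}^s\xi_l\Big\langle f_l,\ g\Big(v+\gamma s^{-1/2}\sum_{j<l}\xi_jf_j\Big)\Big\rangle.$$

The summands are martingale differences and $\|g\|\le1$, so $\mathbb E\hat Y(v,\gamma)^2\le1$. Applying (3) $s$ times gives

$$G(v+\gamma a)\ge G(v)+\gamma\big(\langle a,w\rangle-\hat Y(v,\gamma)\big)-4\kappa^2\gamma^2. \tag{9}$$

A *plan* $D$ specifies a set of indices. For each such index $i$ it also specifies a level $\lambda_i$, signs $\sigma_i,\sigma_i'$ and flags $b_i,b_i'\in\{0,1\}$. To run the plan, start from $v=0$ and visit its indices by decreasing level, breaking ties by index. With $\gamma_i=\sqrt{\lambda_i}/(16\kappa^2)$, do the following at index $i$.

1. Compute the prediction $\hat Y_i=\hat Y(v,\sigma_i\gamma_i)$ for $a_i$, and add $b_i\sigma_i\gamma_ia_i$ to $v$.
2. Compute the prediction $\hat Y_i'=\hat Y(v,\sigma_i'\gamma_i)$ for $a_i'$, and add $b_i'\sigma_i'\gamma_ia_i'$ to $v$.

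Let $v_D$ be the final vector, and give the plan the weight

$$W(D)=\prod_{i\in D}\eta^2\lambda_i^{-3/2}(1+\hat Y_i^2)(1+\hat Y_i'^2).$$

For a fixed plan, neither $v_D$ nor $W(D)$ depends on $\mathbf P$. Also, each $a_i$ or $a_i'$ is independent of everything computed before its turn. Hence $\mathbb EW(D)\le\prod_{i\in D}4\eta^2\lambda_i^{-3/2}$.

Let $Z_\lambda$ be the total weight of the plans whose levels are all at least $\lambda$. It includes the empty plan, so $Z_\lambda\ge1$. There are 16 choices of signs and flags per index, and therefore

$$\mathbb EZ_\lambda\le\Big(1+64\eta^2\sum_{k\ge0}(2^k\lambda)^{-3/2}\Big)^n\le\exp(100p\lambda^{-3/2}). \tag{10}$$

*Step 3: two likely events.* Let $\mathcal E$ be the event that $\log Z_\lambda\le p\lambda^{-5/4}$ at every level. Write $u=p\lambda^{-5/4}$ and $\mu=100p\lambda^{-3/2}\le u/2$. Markov's inequality for $Z_\lambda-1$ and convexity give

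$$\mathbb P(\log Z_\lambda>u)\le\frac{e^\mu-1}{e^u-1}\le\frac{2\mu}ue^{-u/2}=200\,p^{-1/5}u^{1/5}e^{-u/2}.$$

The values of $u$ form a geometric progression, so $\mathbb P(\mathcal E^c)\le Cp^{-1/5}$.

Next, (5) and (10) imply

$$\mathbb E\sum_DW(D)\mathbf 1\{G(v_D)>16p\}\le e^{-p}\,\mathbb EZ_{\lambda_0}\le e^{-3p/4}.$$

Thus, except with probability $e^{-p/2}$, every plan satisfies

$$W(D)\ge e^{-p/4}\ \Longrightarrow\ G(v_D)\le16p. \tag{11}$$

Assume $\mathcal E$ and (11) from now on.

*Step 4: the plan of the critical indices.* Take the critical indices with their levels, and let $\sigma_i,\sigma_i'$ be the signs of $Y_i,Y_i'$. Choose the flags during the run. Set $b_i=1$ exactly when $\sigma_i\hat Y_i<|Y_i|/2$, and choose $b_i'$ in the same way. Put

$$\ell_i=b_i\log Y_i^2+b_i'\log Y_i'^2.$$

For either value of the flag, $1+\hat Y_i^2\ge\frac14|Y_i|^{2-2b_i}$. By (8), index $i$ contributes to the weight a factor of at least

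$$\tfrac1{16}\lambda_i^{1/2}e^{-\ell_i}\ge\lambda_i^{1/4}e^{-\ell_i}. \tag{12}$$

If $b_i=1$, then by (8) and (9) the update increases $G$ by at least

$$\gamma_i\Big(\frac{|Y_i|}2-\frac{\sqrt{\lambda_i}}4\Big)\ge\frac{\sqrt{\lambda_i}\,|Y_i|}{64\kappa^2}\ge\frac{\omega(\lambda_i)\log Y_i^2}{64\kappa^2}.$$

The last step uses that $(\log t)/t$ decreases for $t\ge e$. The primed update behaves in the same way. So every initial segment $D$ of our plan satisfies

$$\sum_{i\in D}\omega(\lambda_i)\ell_i\le64\kappa^2G(v_D). \tag{13}$$

We claim that $G(v_D)\le16p$ for every initial segment. This holds for the empty one. If it holds for $D$, then (13) and the choice of $\lambda_0$ give $\sum_{i\in D}\ell_i\le p/8$. The next index has $\ell_i\le2\log(\kappa^2sN)\le p/8$. By (12), the extended segment has weight at least $e^{-p/4}$, and (11) completes the induction. Consequently

$$\sum_i\omega(\lambda_i)\ell_i\le2^{10}\kappa^2p. \tag{14}$$

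*Step 5: summation.* The critical indices with $\lambda_i\ge\lambda$ form an initial segment, whose weight is at most $Z_\lambda$. By (12) and $\mathcal E$,

$$\sum_{i:\lambda_i\ge\lambda}\big(\tfrac14\log\lambda_i-\ell_i\big)\le p\lambda^{-5/4}.$$

Multiply this by $\omega(\lambda)-\omega(\lambda/2)$, or by $\omega(\lambda_0)$ when $\lambda=\lambda_0$. These multipliers lie in $[0,\lambda]$. Summing over the levels gives

$$\sum_i\big(\tfrac14\lambda_i-\omega(\lambda_i)\ell_i\big)\le p\sum_\lambda\lambda^{-1/4}\le p.$$

With (14), this proves $\sum_i\lambda_i\le Cp$. $\square$

For squares in place of products, one logarithm appears. The next proof corrects predictions at decreasing thresholds under a single budget. That device appears in the work of Burstein, Iosevich and Krause [16] (see also [11]), and we run it with the potential of Lemma 1.

**Theorem 2.** *Fix $f_1,\dots,f_n\in\mathbb R^N$ with $\|f_t\|_\infty\le\kappa$ and $n\ge2$. Put $z_t=\langle f_t,w\rangle$, and let $\zeta_t$ be independent uniform signs. If $16\log n\le p\le n$, then with risk $(1/n,3e^{-p/2})$,*

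$$\Big|\sum_{t=1}^n\zeta_tz_t^2\Big|\le C\sqrt{p\log n}\,\|z\|.$$

*Proof.* Let $L=\log n$, $H=256\kappa^2p$ and $\tau_k=2^k\sqrt{8HL/p}$. Let $k_*$ be the least $k$ with $\tau_k^2>H$. The hypotheses give $1\le k_*\le L$.

Start from $v=0$ and run stages $k=k_*,\dots,0$. In stage $k$, while some $t$ has $|z_t-\langle f_t,g(v)\rangle|>\tau_k$, take the first such $t$. Let $\sigma$ be the sign of the difference, and add $\sigma\tau_kf_t/(8\kappa^2)$ to $v$. We say that this correction costs $\tau_k^2$. By (3), it increases $G$ by at least $\tau_k^2/(16\kappa^2)$.

A *record* is a finite sequence of triples $(t,k,\sigma)$. It determines $v$ without reference to $w$. There are at most $n^2$ triples, so at most $2n^2e^{p/4}\le e^{p/2}$ records have length at most $H/\tau_0^2+1$. By (5), all their vectors satisfy $G(v)\le16p$, except with probability $e^{-p/2}$. Assume this event, which depends only on $\mathbf P$.

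The total cost is then at most $H$. Otherwise, when it first exceeded $H$, one of these records would give $G(v)>16p$. In particular, the procedure stops and makes no correction in stage $k_*$.

At the end of stage $k$, let $u_t^{(k)}=\langle f_t,g(v)\rangle$, and let $j_k$ be the number of corrections made so far. Then

$$|z_t-u_t^{(k)}|\le\tau_k,\qquad u^{(k_*)}=0,\qquad\sum_{k<k_*}\tau_k^2(j_k+1)\le\tfrac83H. \tag{15}$$

Place $t$ in $A_k$ if $k$ is the largest index with $|u_t^{(k)}|>2\tau_k$. These sets are disjoint, and $A_k$ is determined by $k$ and the first $j_k$ triples. On $A_k$ we have $\tau_k<|z_t|\le6\tau_k$ and $|u_t^{(0)}|\le7\tau_k$. Outside their union, $|z_t|\le3\tau_0$.

It follows that $d_t=z_t^2-(u_t^{(0)})^2\mathbf 1\{t\in\bigcup_kA_k\}$ satisfies $|d_t|\le3\tau_0|z_t|$. The vector $d$ does not depend on the signs. By Hoeffding's inequality, except with probability $2e^{-p/2}$,

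$$\Big|\sum_t\zeta_td_t\Big|\le3\tau_0\sqrt p\,\|z\|\le C\sqrt{pL}\,\|z\|. \tag{16}$$

For a fixed set $A$, define

$$X(A,k)=\sup_{y\in K}\Big|\sum_{t\in A}\zeta_t\min\big(\langle f_t,y\rangle^2,49\tau_k^2\big)\Big|.$$

By (3), $\mathbb E\Psi(\gamma\sum_A\zeta_tf_t)\le4\kappa^2\gamma^2|A|$. Using (4) and the symmetry of $K$, and optimizing over $\gamma>0$, we get

$$\mathbb E\sup_{y\in K}\Big|\sum_{t\in A}\zeta_t\langle f_t,y\rangle\Big|\le16\kappa\sqrt{p|A|}.$$

By the contraction principle [18, Theorem 4.12], composing each inner product with a $c$-Lipschitz function vanishing at $0$ multiplies this expectation by at most $2c$. Here $c=14\tau_k$. The bounded differences inequality now shows that, except with probability $n^{-3(j+1)}$,

$$X(A,k)\le C\tau_k\sqrt{|A|}\,\Big(\sqrt p+\tau_k\sqrt{(j+1)L}\Big). \tag{17}$$

Let $\mathcal E$ be the event that (17) holds for all $k<k_*$, all $j\ge0$, and all sets determined as above by $k$ and a record of length $j$. It depends only on the signs, and $\mathbb P(\mathcal E^c)\le k_*\sum_jn^{2j-3(j+1)}\le1/n$.

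On $\mathcal E$, use Cauchy–Schwarz, (15) and $\sum_k\tau_k^2|A_k|\le\|z\|^2$ to obtain

$$\Big|\sum_k\sum_{t\in A_k}\zeta_t(u_t^{(0)})^2\Big|\le\sum_kX(A_k,k)\le C\|z\|\sqrt{k_*p+HL}\le C\sqrt{pL}\,\|z\|.$$

Adding (16) finishes the proof. $\square$

## 3. PERFORMANCE ANALYSIS

We make the same assumptions on the real or complex unitary matrix $\mathbf F$ as [1]:

$$\mathbf F_{1,j}=N^{-1/2},\qquad|\mathbf F_{i,j}|\le\kappa N^{-1/2}\qquad\text{for all }i,j. \tag{18}$$

By unitarity, the other rows sum to zero. The FFT, the Type-II DCT and the Walsh–Hadamard transform (WHT) all satisfy (18) with $\kappa\le\sqrt2$.

Call a fixed matrix $\mathbf S$ *$(Q,\epsilon)$-good* if, for every set $\Omega$ of $Q$ points in $\mathbb R^N$, inequality (1) holds with probability at least $1-1/Q$ over $\mathbf P$.

**Theorem 3.** *There is a constant $C_*$, depending only on $\kappa$, with the following property. Let $\mathbf F$ satisfy (18), let $0<\epsilon<1$ and $2\le M\le N\le Q$, and let $s\le N$ be a power of two. If*

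$$M\ge C_*\,\epsilon^{-2}\log Q\,\Big(1+\frac{\log M}s\Big), \tag{19}$$

*then $\mathbf S$ is $(Q,\epsilon)$-good with probability at least $1-0.01(\log Q)^{-1/5}$. In particular, provided the resulting $M$ is at most $N$, one can take*

*(i) $M=\mathcal O\big(\epsilon^{-2}\log Q\,\log(\epsilon^{-1}\log Q)\big)$ with $s=1$, which is uniform sampling with replacement;*

*(ii) $M=\mathcal O(\epsilon^{-2}\log Q)$ with $s\le2\log M$.*

*Proof.* Put $m=M-1$, $n=ms$, $p=C_1\log Q$ and $p_h=2^{h/2}p$. We choose $C_1$ large and then $C_*$ larger still. The constants $C$ below depend on neither. These choices ensure the conditions on $p_h$ in each use of Theorems 1 and 2.

Let $f$ be $\sqrt{N-1}$ times the real part, or the imaginary part, of a uniformly chosen row of $\mathbf F$ other than the first. Both versions are admissible. For $x\in\mathcal X$, their values of $\nu^2=\mathbb E_f\langle f,w\rangle^2$ add up to $1$. We carry out Steps 1 and 2 for each version.

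*Step 1: the sampled coefficients.* The draws in $\mathbf S$ give independent copies $f_1,\dots,f_n$. Extend them to an infinite independent sequence. Put $z_t=\langle f_t,w\rangle$, $n_h=2^hn$ and $U_h=(n_h^{-1}\sum_{t\le n_h}z_t^2)^{1/2}$. Then

$$U_h^2-U_{h+1}^2=\frac1{2n_h}\sum_{t\le n_h}\big(z_t^2-z_{n_h+t}^2\big).$$

Draw fresh signs $\zeta_t$, and form two new lists by exchanging $f_t$ and $f_{n_h+t}$ whenever $\zeta_t=-1$. The new lists are independent of the signs, and the sum above is the difference of their two signed sums of squares. Apply Theorem 2 to each, conditionally on the lists and with parameter $p_h$. This gives

$$|U_h^2-U_{h+1}^2|\le C\sqrt{\frac{p_h\log n_h}{n_h}}\;U_{h+1},\quad\text{so}\quad|U_h-U_{h+1}|\le C\sqrt{\frac{p_h\log n_h}{n_h}}.$$

By the law of large numbers, $U_h\to\nu$ almost surely. Summing over $h$, we obtain with risk $(4/n,Ce^{-p/2})$ that

$$|U_0-\nu|\le C\sqrt{\frac{p\log n}n}\le C\sqrt{\frac pm\Big(1+\frac{\log M}s\Big)}. \tag{20}$$

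In particular $U_0\le2$, by (19).

*Step 2: merging the coefficients.* Write $s=2^J$. For $0\le h\le J$, cut the $s$ draws of each row into $2^h$ equal consecutive blocks. Give a block $B$ the value $|B|^{-1/2}\sum_{t\in B}\xi_tz_t$, where the $\xi_t$ are the signs of the draws. Let $T_h$ be the mean of the squared values of all $2^hm$ blocks. Then $T_J=U_0^2$, and the two versions of $T_0$ add up to $\|\Phi x\|^2$.

A block whose halves have values $Y_i,Y_i'$ has value $(Y_i+Y_i')/\sqrt2$. Theorem 1, with $2^hm$ pairs and parameter $p_h$, therefore gives

$$|T_h-T_{h+1}|=\frac1{2^hm}\Big|\sum_iY_iY_i'\Big|\le C\,2^{-h/4}\sqrt{\frac pm}\,(1+2T_{h+1}).$$

Since $T_J\le4$ and $\sum_h2^{-h/4}<\infty$, iteration shows that all $T_h\le C$. Hence $|T_0-T_J|\le C\sqrt{p/m}$. The risks sum to $(Cp^{-1/5},Ce^{-p/2})$.

Define the real quadratic form $q(x)=\|\Phi x\|^2-\|x\|^2$. Combining the last bound with (19) and (20) yields

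$$|q(x)|\le\epsilon/2\quad\text{with risk }(Cp^{-1/5},Ce^{-p/2}). \tag{21}$$

Subtracting a constant vector from $x$ leaves $q(x)$ unchanged, so (21) extends to all unit vectors.

*Step 3: one matrix for all data.* We first find a set $\mathcal N$ of at most $N^C$ unit vectors such that every unit vector is within $1/8$ of a rearrangement of a member of $\mathcal N$.

Let $\rho=10^{-4}$. Cut $\{1,\dots,N\}$ into $\mathcal O(\log N)$ intervals, where the one starting at $j$ has length $\max(1,\lfloor\rho j\rfloor)$ and the last may be shorter. If $y\ge0$ is nonincreasing, replacing it on each interval by its last value there causes squared error at most

$$\rho\sum_{j<N}j\,(y_j^2-y_{j+1}^2)\le\rho\|y\|^2.$$

Apply this to the positive part of a sorted unit vector and, in reverse order, to its negative part. All sorted unit vectors then lie within $0.02$ of the unit ball of one subspace of dimension $\mathcal O(\log N)$. By the volume bound, $N^C$ balls of radius $0.06$ cover them. Choosing one sorted unit vector from each ball that contains any gives $\mathcal N$.

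For fixed $\mathbf S$, set

$$\beta_0=\max_{y\in\mathcal N}\mathbb P_{\mathbf P}\big(|q(y)|>\epsilon/2\big),\qquad\beta(t)=\sup_{\|x\|=1}\mathbb P_{\mathbf P}\big(|q(x)|>t\big).$$

By (21), Markov's inequality and a union bound,

$$\mathbb P(\beta_0>e^{-p/4})\le Cp^{-1/5}+CN^Ce^{-p/4}\le0.01(\log Q)^{-1/5}.$$

Fix $\mathbf S$ with $\beta_0\le e^{-p/4}$. Given a unit vector $x$, choose a rearrangement $y$ of a member of $\mathcal N$ with $\|x-y\|\le1/8$. Rearranging does not change the law of $q(y)$. If $x\ne y$, let $d_1,d_2$ be the orthogonal unit vectors along $x-y$ and $x+y$, and put $u_\pm=(d_1\pm d_2)/\sqrt2$. Polarization gives

$$|q(x)|\le|q(y)|+\tfrac14\max_\pm|q(u_\pm)|.$$

Thus $\beta(t)\le\beta_0+2\beta(2t)$ for $t\ge\epsilon$. On the unit sphere $|q|\le sN\le N^2$, so $\beta(t)=0$ for $t\ge N^2$. Iterating, and using $\epsilon^{-1}\le N$,

$$\beta(\epsilon)\le2N^2\epsilon^{-1}\beta_0\le2N^3e^{-p/4}\le Q^{-3}.$$

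A union bound over the pairs of $\Omega$ shows that $\mathbf S$ is good. For (ii), let $s$ be the least power of two with $s\ge\log M$. $\square$

In case (ii), applying $\mathbf S$ takes $\mathcal O(M\log M)$ additions, against $\mathcal O(M\log^2Q)$ operations in [1]. For the FFT, DCT and WHT, the whole operator thus costs $\mathcal O(N\log N)$ throughout the range of the theorem.

A good $\mathbf S$ also gives a restricted isometry, by the usual net argument [19]. Let $\Phi_0$ be the operator (2) with $\mathbf P=\mathbf I$. Let $\Omega_k$ consist of the $k$-sparse vectors in the unit ball with entries in $(4\sqrt k)^{-1}\mathbb Z$. This set contains $0$, is permutation invariant, and satisfies $N\le|\Omega_k|\le\binom NkC^k$.

If (1) holds on $\Omega_k$ for even one permutation, it therefore holds for $\Phi_0$. Every $k$-sparse unit vector is within $1/4$ of a point of $\Omega_k$ supported inside its support, so

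$$\big|\|\Phi_0x\|^2-\|x\|^2\big|\le2\epsilon\|x\|^2\quad\text{for all $k$-sparse }x\in\mathbb R^N. \tag{22}$$

By Theorem 3(ii), this is achieved with $M=\mathcal O(\epsilon^{-2}k\log(eN/k))$ rows, whenever that number is at most $N$. The bound in [13] is $\mathcal O(\epsilon^{-2}k\log N\log^2(k\log N))$.

## 4. WORST-CASE EXAMPLES

We test Theorem 3 on two explicit point sets. Let $\mathbf F$ be the WHT, let $\epsilon=1/4$ and $N\to\infty$, and let $k$ be a power of two with $(\log_2N)^{12}\le k\le\sqrt N$. Identify the coordinates with $\mathbb F_2^{\log_2N}$. Below, $c$ denotes small positive absolute constants.

Both examples rest on a result of Błasiok et al. [20, Theorem 3.1 and its proof]. Keep each row of the WHT independently with probability $c(k/N)\log k\log(N/k)$. Then, with probability $1-o(1)$, the kept rows annihilate the indicator $\mathbf 1_V$ of some subspace $V$ with $k$ elements.

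The set of rows used by $\mathbf S$ has at most $Ms$ elements. Given its size, it is uniform among subsets of $\{2,\dots,N\}$. If $Ms\le ck\log k\log N$, it can therefore be coupled to lie among the kept rows with probability $1-o(1)$. Only the first output of $\Phi_0$ then survives, so

$$\|\Phi_0\mathbf 1_V\|^2=\frac kN\|\mathbf 1_V\|^2\quad\text{for some such }V. \tag{23}$$

*Example 1: the sparsity is sharp.* Take $\Omega=\Omega_k$, so that $\log Q$ has order $k\log N$. Equation (23) contradicts (22). Hence, if $Ms\le c\log Q\log\log Q$, then with probability $1-o(1)$ no permutation satisfies (1). At $M=\mathcal O(\log Q)$, order $\log M$ draws per row are necessary. The order in Theorem 3(i) is sharp here as well.

For one fixed $V$, the transform of $\mathbf 1_V$ is supported on $N/k$ rows. So (23) has probability at least $(1-1/k)^{Ms}$. With the parameters of Theorem 3(ii), this is $\exp(-\mathcal O(\log^2N))$, which is far above $1/Q$. Failure probability $1/Q$ is thus impossible at this sparsity unless some matrices $\mathbf S$ are excluded.

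*Example 2: permutation versus sign flipping.* Replace $\mathbf P$ by a diagonal sign matrix. Let $\Omega$ consist of $0$ and all vectors equal to $\pm1$ on a $k$-element subspace and to $0$ elsewhere. There are at most $2^{(\log_2N)^2}$ subspaces, so $\log Q$ has order $k$.

This set is invariant under sign changes, so (23) makes (1) fail for every choice of signs. Sign flipping therefore requires $Ms\ge c\log Q\log\log Q\log N$. By Theorem 3, permutation needs only $Ms=\mathcal O(\log Q\log\log Q)$ on the same set.

## 5. CONCLUSIONS

For $M\le N\le Q$, a random permutation, one transform satisfying (18) and a fixed matrix with $\mathcal O(\log M)$ nonzeros per row reach the JL dimension with failure probability at most $1/Q$. The proof shows that sampling the coefficients costs one logarithm, while merging them with random signs costs none. A randomly drawn sparse matrix is good with probability at least $0.99$, but we give no efficient test for this property. We also do not treat the Gaussian entries used in [1], and our lower bounds concern only the WHT.
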